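# A Converse to Label Propagation: Subpopulation Shift Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Gao, Lee and Lei (2021) proved that consistency regularization transfers labels between domains when the data split into expanding subpopulations. With mass ratio $r$, teacher margin $\gamma$ and expansion factor $1+h$, a consistency budget $\mu$ gives error $O(r\mu/(\gamma h))$. We prove a converse for every atomless pair of domains. If the error is at most $\Lambda\mu$ for every realizable class of randomized classifiers, then such subpopulations must exist and cover all but $O(\Lambda\mu)$ of the data. For a fixed number of classes, their parameters $r$, $1/\gamma$ and $1/h$ are all $O(\Lambda)$, independently of the dimension. Each of these three estimates is optimal. The subpopulation assumption therefore characterizes label propagation. On each instance, its best error constant can be reduced at most to its cube root, and an example attains this up to a logarithm. The proof rests on a balanced expander decomposition with no logarithmic loss.

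## 1 Introduction

In unsupervised domain adaptation, a learner has label information on a source domain and must predict on a target domain. The supports may be disjoint, so some structure must connect them. Consistency regularization uses local structure: it asks for predictions that are stable under small transformations, and lets labels spread along chains of such transformations.

Cai et al. (2021) explained its success through a global assumption. The data are partitioned into subpopulations, each of which expands, contains a fair share of the source, and receives a correct plurality vote from a teacher. This looks far stronger than necessary. Labels might reach the target through a tangled network of shared bottlenecks, with no natural clusters. One would then expect a weaker assumption, or a much better bound, to be available. This leads to our question:

> *If label propagation succeeds on a pair of domains, must the shift between them be a subpopulation shift?*

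We show that it must. Let $\Lambda^*$ be the smallest constant for which the guarantee "error at most $\Lambda^*\mu$" is true on a given instance. Suppose the data are atomless, the ground truth is perfectly consistent, and the number of classes is fixed. Then

$$
\inf\Big(r+\frac1\gamma+\frac1h\Big)\ \lesssim\ \Lambda^*\ \lesssim\ \inf\Big(r\cdot\frac1\gamma\cdot\frac1h\Big),
$$

where the infima range over all ways of dividing the data into subpopulations. The upper bound is due to Cai et al. The lower bound is our main result, and it holds instance by instance.

Our contributions are: 1) a converse that extracts subpopulations from an error guarantee at a single value of $\mu$ (Theorem 2.1), with a version for arbitrary learners (Theorem 2.2); 2) a general decomposition into balanced expanders whose quality does not depend on the size of the graph (Theorem 3.1); 3) examples showing that the dependence on $\Lambda$ is optimal and that atomlessness is needed (Theorem 4.1).

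### 1.1 Related work

Expansion was used for co-training by Balcan, Blum and Yang (2004), and for self-training by Wei et al. (2021). Cai et al. (2021) imposed it on arbitrarily fine subpopulations, and theirs is the closest work to ours. Later guarantees cover cycle self-training (Liu et al., 2021), contrastive representations (HaoChen et al., 2022) and weak supervision on graphs (Pukdee et al., 2023). Lang et al. (2024) allow average-case consistency and require expansion only of sets generated by the hypothesis class.

These guarantees give sufficient conditions. Balcan et al. also argue that their condition is, to some extent, necessary. When the sets that must expand are prescribed, a non-expanding set is itself the obstruction. Here the partition is existentially quantified and has to be constructed. Lower bounds for domain adaptation such as those of Ben-David and Urner (2012) and Kpotufe and Martinet (2018) concern the worst case over a family of instances. We know of no earlier converse to the subpopulation assumption.

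The natural tool would be expander decomposition (Kannan et al., 2004; Long and Saranurak, 2022). It loses a logarithm of the number of vertices, which is essentially unavoidable (Moshkovitz and Shapira, 2018). For discretized Euclidean data, that logarithm is the dimension. We avoid the loss by splitting vertices fractionally and requiring each piece to be balanced, while allowing it a large boundary. Without splitting, a gap reappears (Theorem 4.1(c)), much as it does for confluent flows (Chen et al., 2007).

Our rounding borrows correlated sampling (Kleinberg and Tardos, 2002), exponential races (Miller et al., 2013; Li and El Gamal, 2018), and the classical device of shrinking a convex body toward a point, as in Blum and Kalai (1999).

## 2 A Converse for Domain Adaptation

Section 2.1 gives the setting and Section 2.2 the main theorem. Section 2.3 treats arbitrary learners with finitely many labels, and Section 2.4 sketches the proof.

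### 2.1 Setting

The input space $\mathcal X$ is a Polish space, and the label set is $\mathbb Z_K$ with $K\ge2$. All sets and classifiers are Borel. An *instance* consists of a source $S$, a target $T$, a ground truth $g^*$, a teacher $g_{tc}$, and transformation sets $\mathcal B(x)\ni x$.

We assume that $\{(x,x'):x'\in\mathcal B(x)\}$ is open. This covers open balls, in any continuous representation, around any family of continuous augmentations. Write $x\sim x'$ if $\mathcal B(x)\cap\mathcal B(x')\ne\emptyset$.

A classifier is *robust* at $x$ if it is constant on $\mathcal B(x)$. With $U=\frac12(S+T)$, define

$$
\epsilon(g)=U(g\ne g^*),\qquad L(g)=S(g\ne g_{tc}),\qquad R(g)=U(g\text{ is not robust}).
$$

Put $L^*=L(g^*)$ and $\mu_0=R(g^*)$. A *randomized classifier* is a finite mixture of classifiers, for which the three quantities are averaged.

The algorithm of Cai et al. minimizes $L$ over a class $G\ni g^*$ subject to $R\le\mu$. Their finite-sample theorem allows slack in the objective, and so do we. For $\mu\ge\mu_0$, the worst error over all such classes, with the program solved to tolerance $\mu$, is

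$$
\mathcal E(\mu)=\sup\{\epsilon(g):\ g\text{ randomized},\ R(g)\le\mu,\ L(g)\le L^*+\mu\}.
$$

Indeed, every such $g$ is an allowed output for $G=\{g^*,g\}$.

**Definition 2.1 (Subpopulation structure).** Let $r\ge1$ and $\gamma,h\in(0,1]$. An *$(r,\gamma,h)$-structure with residue $\delta$* is a finite family of disjoint sets $X_i$ of positive $U$-measure that covers $U$-mass at least $1-\delta$. On each $X_i$, the ground truth has a constant value $y_i$, and the following hold.

- **(a) Margin.** $S(X_i\cap\{g_{tc}=y_i\})\ge S(X_i\cap\{g_{tc}=k\})+\gamma S(X_i)$ for all $k\ne y_i$.
- **(b) Ratio.** $T(X_i)\le rS(X_i)$.
- **(c) Expansion.** If $A\subseteq X_i$ and $U(A)\le U(X_i)/2$, then $U(\mathcal N(A))\ge(1+h)U(A)$. Here $\mathcal N(A)$ is the set of points of $X_i$ with a neighbor in $A$.

The triple $(r,\gamma,h)$ is *admissible* if such a structure exists for every $\delta>0$.

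Apart from the residue, this is Assumption 1 of Cai et al. with $(\frac12,1+h)$-multiplicative expansion. We measure expansion under the conditional law of $U$, as in their Definition 3.1 and their proofs. Their Definition 2.1 instead weights the two domains equally inside each subpopulation.

In this notation, their argument gives the following.

**Proposition 2.1 (Cai et al.).** An $(r,\gamma,h)$-structure with residue $\delta$ implies
$$\mathcal E(\mu)\le\frac r\gamma\Big(\frac{10\mu}h+3\delta\Big).$$

### 2.2 Main Theorem

Below, $C$ denotes an absolute constant that may change between statements.

**Theorem 2.1 (Subpopulation shift is necessary).** Let $U$ be atomless. Suppose that $\mathcal E(\mu)\le\Lambda\mu$ for some $\Lambda\ge1$ and some $\mu>0$ with $\mu\ge2\mu_0$. Then there is an $(r,\gamma,h)$-structure with residue $20\Lambda\mu$ and

$$
r=4\Lambda,\qquad \frac1\gamma=4\Lambda,\qquad \frac1h=C\Lambda\min(K,\Lambda).
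$$

If the teacher is correct on the source, one can take $\gamma=1$ and $1/h=C\Lambda$, for every $K$.

When $\mu_0=0$, define $\Lambda^*=\max\{1,\sup_{\mu>0}\mathcal E(\mu)/\mu\}$. Let $\Sigma$ and $\Pi$ be the infima of $r+1/\gamma+1/h$ and of $r/(\gamma h)$ over admissible triples, with $\inf\emptyset=\infty$. Up to an absolute factor, $\Pi$ is the best constant that Proposition 2.1 can certify. Letting $\mu\to0$ in Theorem 2.1 gives the following.

**Corollary 2.1.** On every atomless instance with $\mu_0=0$,

$$
\frac1C\max\Big\{\frac\Sigma K,\ \Big(\frac\Pi K\Big)^{1/3},\ \Pi^{1/4}\Big\}\ \le\ \Lambda^*\ \le\ 10\,\Pi .
$$

In particular, the error is $O(\mu)$ if and only if some triple is admissible.

**Remark 1.** The constants do not depend on the dimension or on the geometry of $\mathcal B$. The bound $\Pi^{1/4}$ is also free of $K$. The residue is of the same order as the permitted error. Some residue is needed, since a small isolated target cluster is compatible with the hypothesis.

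**Remark 2.** Randomization affects only the exponents. Suppose $\mu_0=0$ and the guarantee $\Lambda\mu$, with $\Lambda\ge1$, holds at every $\mu>0$ for deterministic classifiers. Then $\epsilon\le\Lambda\max(R,L-L^*)$. If $L<L^*$, this gives $L^*-L\le2\epsilon\le2\Lambda R$. So in all cases
$$\epsilon\le\Lambda(L-L^*)+3\Lambda^2R.$$
Averaging yields $\Lambda^*\le4\Lambda^2$.

**Remark 3.** The converse concerns guarantees of the kind Cai et al. prove. These hold for every realizable class and control the error on both domains (their Remark 1). A particular hypothesis class may transfer for other reasons. As in their model, the number of subpopulations is unrestricted.

### 2.3 Finite Sample Lower Bound for Arbitrary Learners

With true source labels, the converse does not depend on the choice of algorithm.

**Theorem 2.2.** Let $U$ be atomless, $\mu_0=0$, $g_{tc}=g^*$ and $\Lambda\ge1$. Consider learners that know $S$, $T$, $\mathcal B$ and a pair $\{g^*,g\}$, and that see $N$ independent source points labeled by one member of the pair.

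Suppose that for every $g$ and $N\ge0$, some learner has expected target error at most $\Lambda\big(R(g)+\frac1{N+1}\big)$, whichever member supplies the labels. Then $(28\Lambda,\,1,\,1/(C\Lambda))$ is admissible.

If no such subpopulations exist, then every learner misses this rate on some class of size two, even with unlimited unlabeled data and computation.

### 2.4 Proof Sketch for Theorem 2.1

Lagrange duality turns the hypothesis into one linear inequality that holds for every classifier. After discretization, it says that any relabeling with a large gain must have a large boundary.

We then try to pack the data fractionally with expanders that satisfy the margin and ratio conditions. If too much mass is left over, linear programming duality gives prices that witness the failure. We round these prices to a random relabeling with large gain and small boundary, which is a contradiction. Each vertex pays for its own chance of lying on the boundary, so the number of vertices never enters.

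Finally, atomlessness turns the fractional packing into disjoint sets. The packing theorem is stated next and proved in Appendix A. Appendix B proves the results of this section.

## 3 Balanced Expander Decomposition for General Demands

Let $V$ be a finite undirected graph. For $A\subseteq V$, let $\partial A$ be the set of vertices outside $A$ with a neighbor in $A$. For a nonnegative measure $\pi$ on $V$, write $|\pi|=\pi(V)$ and $\pi(\phi)=\sum_x\pi(x)\phi(x)$.

**Definition 3.1.** A measure $\pi$ is *$H$-rooted at $z$* if $\pi(A)\le H\pi(\partial A)$ for all $A\not\ni z$. A *separator* of a coloring of $V$ is a vertex set that meets every edge whose ends have different colors.

**Theorem 3.1.** Let $u$ be a positive measure on $V$, let $d_1,\dots,d_n:V\to\mathbb R$, and put $d_0=0$. Let $b\ge1$ and $\eta\ge0$. Suppose every coloring $\chi:V\to\{0,\dots,n\}$ and every separator $Z$ of $\chi$ satisfy

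$$
\sum_zu(z)\,d_{\chi(z)}(z)\le b\,u(Z)+\eta.\tag{1}
$$

Then, for $H=Cnb$, there are measures $(\pi_z)_{z\in V}$, with $\pi_z$ being $H$-rooted at $z$, such that

$$
\sum_z\pi_z\le u,\qquad \sum_z|\pi_z|\ge|u|-5\eta,\qquad \pi_z(d_k)\le\tfrac12|\pi_z|\quad\text{for all }z,k.
$$

One may instead take $H=CDb$ if, for some $D\ge1$, $\alpha:V\to[0,D]$ and $\tau:V\to\{0,\dots,n\}$,

$$
d_k=1+\alpha\,(\mathbf 1[\tau=k]-\mathbf 1[\tau=0])\qquad(1\le k\le n).\tag{2}
$$

We call a measure *balanced* if $\pi(d_k)\le|\pi|/2$ for all $k$. In our application the demands have the form (2). Balance then gives the margin and ratio conditions, and rootedness gives expansion.

## 4 Examples

**Theorem 4.1.** For every integer $t\ge8$, there are instances with $K=2$ and $\mu_0=0$ as follows.

- **(a)** An atomless instance with $\Lambda^*\le5t$, on which every admissible triple has $r\ge t$, $1/\gamma\ge t$ and $r/(\gamma h)\ge t^3/(8\ln(20t))$.
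- **(b)** An atomless instance with $\Lambda^*\le5t$, on which every admissible triple has $1/h\ge t/3$.
- **(c)** A finitely supported instance with a correct teacher and $\Lambda^*\le5$, on which every admissible triple has $r+1/h=\Omega(t/\log t)$.

Parts (a) and (b) show that, for two classes, each estimate in Theorem 2.1 is optimal up to a constant, even if the other two parameters are unrestricted. Part (a) also shows that the exponent $1/3$ in Corollary 2.1 is optimal. Part (c) shows that the converse fails with atoms. The constructions are in Appendix C.

## 5 Conclusion

For atomless data, the subpopulation assumption of Cai et al. is equivalent to the guarantee they derive from it, up to a polynomial change in the constant. For a fixed number of classes, that constant can be improved at most to its cube root, and the exponent is sharp.

We do not know whether the factor $\min(K,\Lambda)$ is needed for noisy teachers with many classes. Our decomposition is an existence result, and we leave open whether it can be found efficiently from samples.

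## A Proof of Theorem 3.1

### A.1 Duality and scales

Fix $H>0$, to be chosen in Section A.2. Let $\mathcal P_z$ be the polyhedral cone of measures that are $H$-rooted at $z$. Consider the linear program that maximizes $\sum_z|\pi_z|$ over balanced $\pi_z\in\mathcal P_z$, subject to $\sum_z\pi_z\le u$.

By duality, its value is the minimum of $|u|+u(\psi)$ over functions $\psi\ge-1$ with $\pi(\psi)\ge0$ for every balanced $\pi\in\bigcup_z\mathcal P_z$. Fix such a $\psi$. **It suffices to show that $u(\psi)\ge-5\eta$.**

For $f\in\mathbb R^n_{\ge0}$, write $|f|=\sum_kf_k$, and define

$$
w_z(f)=\psi(z)+\sum_kf_kd_k(z),\qquad
p_z(f)=\min_{\pi\in\mathcal P_z,\ |\pi|=1}\ \sum_x\pi(x)w_x(f).
$$

The function $p_z$ is concave and continuous, and $p_z(0)\ge-1$. Since the point mass $\delta_z$ lies in $\mathcal P_z$, we have $p_z\le w_z$. Farkas' lemma, applied to the constraints $\pi(d_k-\frac12)\le0$, gives a vector $\hat f^z\ge0$ with $p_z(\hat f^z)\ge|\hat f^z|/2$.

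Define the *scale* of $z$ by
$$F_z=\min\{|f|:\ f\ge0,\ p_z(f)\ge|f|/4\},$$
and let $f^z$ attain the minimum. Put $\lambda_z=4w_z(f^z)/H\ge0$.

**Lemma A.1.** We have $F_z\le4$. If $x$ is adjacent to $z$, then $F_x\le F_z+\lambda_z$, and

$$
p_z(f)\ge0\quad\Longrightarrow\quad p_x(f)\ge p_z(f)-w_z(f)/H.\tag{3}
$$

*Proof.* Let $\pi\in\mathcal P_x$ have mass one. We claim that $\pi+\delta_z/H\in\mathcal P_z$. Take $A\not\ni z$. If $x\notin A$, the required inequality is inherited from $\pi$. If $x\in A$, then $z\in\partial A$ and the added mass suffices. Hence $(1+1/H)p_z\le p_x+w_z/H$, which gives (3).

Next let $q_z(f)=p_z(f)-|f|/4$, which is concave. Suppose $q_z(f)=-s<0$, and set $t=s/(s+|\hat f^z|/4)$. The point $(1-t)f+t\hat f^z$ has $q_z\ge0$ and norm at most $|f|+4s$. Therefore, for every vertex $z$ and every $f$,
$$F_z\le|f|+4\max(-q_z(f),0).$$
Taking $f=0$ gives $F_z\le4$. By (3), $q_x(f^z)\ge-w_z(f^z)/H$. The same bound at $x$, with $f=f^z$, then gives $F_x\le F_z+\lambda_z$. ∎

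**Lemma A.2 (Rounding one scale).** Let $M=14n$. Under (2), one may instead let $M=4\cdot10^4D$. For $\rho>0$, put $V_\rho=\{z:7\rho/8<F_z\le\rho\}$.

The graph induced on $V_\rho$ has a random coloring $\chi$ and a random separator $Z_\rho$ such that $W_z:=\psi(z)+\rho\,\mathbb E\,d_{\chi(z)}(z)$ satisfies

$$
w_z(f^z)\le MW_z,\qquad \rho\,\mathbb P(z\in Z_\rho)\le MW_z/H\qquad(z\in V_\rho).
$$

We first deduce the theorem and then prove the lemma.

### A.2 Combining the scales

Choose $\xi$ uniformly in $[0,1)$, and form the grid $\{(8/7)^{j+\xi}:j\in\mathbb Z\}$. If $F_z>0$, let $\rho_z$ be the least grid point that is at least $F_z$. Then $z\in V_{\rho_z}$ and $\rho_z<5$. If $F_z=0$, put $\rho_z=0$ and $W_z=\psi(z)=w_z(f^z)\ge0$.

Apply Lemma A.2 at each grid point. Independently draw $\zeta$ uniformly from $[0,5]$. Let $z$ keep its color if $\zeta<\rho_z$, and give it color $0$ otherwise. With $\overline W_z=\mathbb E_\xi W_z$, the resulting coloring satisfies
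$$5\,\mathbb E\,d_{\chi(z)}(z)=\overline W_z-\psi(z).$$

Put $z$ into $Z$ in either of two cases:

1. $\zeta<\rho_z$ and $z\in Z_{\rho_z}$;
2. some neighbor $x$ has $\rho_x>\max(\rho_z,\zeta)$.

Case 1 covers differently colored edges within a scale, and case 2 covers those between scales. So $Z$ is a separator.

Case 1 has probability at most $M\overline W_z/(5H)$.

By Lemma A.1, case 2 requires $\zeta<\frac87(F_z+\lambda_z)$. If $F_z>0$, it also requires a grid point in $[F_z,F_z+\lambda_z)$. Since $\ln(8/7)\ge1/8$, that event has probability at most $\min(1,8\lambda_z/F_z)$. Whether or not $F_z=0$, we obtain

$$
5\,\mathbb P(\text{case 2})\le\tfrac87\cdot9\lambda_z\le11\lambda_z\le44M\overline W_z/H.
$$

Set $H=45Mb$, so that $5b\,\mathbb P(z\in Z)\le\overline W_z$. Taking expectations in (1) and multiplying by $5$ gives

$$
\sum_zu(z)\big(\overline W_z-\psi(z)\big)\le\sum_zu(z)\overline W_z+5\eta .
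$$

Thus $u(\psi)\ge-5\eta$. ∎

### A.3 Proof of Lemma A.2 with $M=14n$

For $z\in V_\rho$, let $\Omega_z=\{f\ge0:|f|\le\rho,\ p_z(f)\ge0\}$. This compact convex set contains $f^z$. It has nonempty interior because $p_z(f^z)>7\rho/32$. Define

$$
\omega_z=p_z^n\,\mathbf 1_{\Omega_z},\qquad \omega_z'=(p_z-w_z/H)_+^n\,\mathbf 1_{\Omega_z}.
$$

By (3), $\omega_x\ge\omega'_z$ whenever $x,z\in V_\rho$ are adjacent.

**The coloring.** Take one unit-rate Poisson process of points $(f,t)\in\mathbb R^n_{\ge0}\times(0,\infty)$. The *winner* at $z$ is the point that minimizes $t/\omega_z(f)$. Call its first component $f(z)$. The finite values of $t/\omega_z(f)$ form a homogeneous Poisson process, with independent marks $f$ of density proportional to $\omega_z$. In particular, $f(z)$ has this density.

Draw a common uniform $\vartheta\in[0,\rho)$. Give $z$ color $k\ge1$ if
$$\sum_{j<k}f_j(z)\le\vartheta<\sum_{j\le k}f_j(z),$$
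and color $0$ if there is no such $k$. Then $W_z=\mathbb E\,w_z(f(z))$, and equal winners give equal colors.

**The separator.** Call $z$ *stable* if its winner $(f,t)$ satisfies $t/\omega'_z(f)<t'/\omega_z(f')$ for every other point $(f',t')$. If adjacent stable vertices $z$ and $x$ had different winners $(f,t)$ and $(f',t')$, then

$$
\frac t{\omega_x(f)}\le\frac t{\omega'_z(f)}<\frac{t'}{\omega_z(f')}\le\frac{t'}{\omega'_x(f')}<\frac t{\omega_x(f)},
$$

which is impossible. So the unstable vertices form a separator $Z_\rho$.

The ratio of the first two arrival times of a homogeneous Poisson process is uniform on $[0,1]$, and it is independent of the marks. By Bernoulli's inequality, with all functions evaluated at $f(z)$,

$$
\mathbb P(z\in Z_\rho)=\mathbb E\Big[1-\frac{\omega'_z}{\omega_z}\Big]\le\frac nH\,\mathbb E\Big[\frac{w_z}{p_z}\Big].\tag{4}
$$

**The estimates.** Drop the subscript $z$. For $t\in[0,1]$, the map $f\mapsto(1-t)f+tf^z$ sends $\Omega$ into itself. Both $w$ and $p$ are nonnegative and concave on $\Omega$, so

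$$
\int_\Omega wp^n\ \ge\ (1-t)^n\int_\Omega\big((1-t)w+t\,w(f^z)\big)\big((1-t)p+t\,p(f^z)\big)^n .
$$

Equality holds at $t=0$, so the derivative of the right side at $0$ is at most zero. After division by $\int_\Omega p^n$, this reads

$$
w(f^z)+n\,p(f^z)\,\mathbb E[w/p]\le(2n+1)W_z\le3nW_z .
$$

Both terms on the left are nonnegative. The first gives $w_z(f^z)\le3nW_z$. The second, with (4) and $p(f^z)>7\rho/32$, gives $\rho\,\mathbb P(z\in Z_\rho)\le14nW_z/H$. ∎

### A.4 Proof of Lemma A.2 with $M=4\cdot10^4D$

Assume (2). Give each $y\in V$ the length $\ell(y)=(\psi(y)_++2D\rho)/H$. Then $w_y(f)\le H\ell(y)$ whenever $|f|\le\rho$.

Let $Y(z,\theta)$ be the set of endpoints of paths $z=y_0,\dots,y_j$ in $V$, with $j\ge0$ and $\sum_{i<j}\ell(y_i)\le\theta$. It is empty if $\theta<0$. For $z\in V_\rho$ and $x\in Y(z,\rho/16)$, iterating (3) gives

$$
w_x(f^z)\ge p_x(f^z)\ge7\rho/32-\rho/16=5\rho/32.\tag{5}
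$$

**The coloring.** Put $\rho'=7\rho/8$. For $\theta\le\rho/16$, let $v(z,\theta)$ be the coordinatewise least $v\in\mathbb R^n_{\ge0}$ such that

$$
\psi(x)+\rho'+\alpha(x)v_{\tau(x)}\ge\rho/32\qquad\text{for all }x\in Y(z,\theta)\text{ with }\tau(x)\ne0.
$$

Each constraint involves a single coordinate. By (5) and $F_z\le\rho'+\rho/8$, the vector $f^z$ satisfies all of them. So $v(z,\theta)$ exists and is at most $f^z$. It depends only on the set $Y(z,\theta)$, and it increases with that set.

Draw a common uniform $\theta\in[0,\rho/32]$. Obtain $f(z)$ from $v(z,\theta)$ by adding $(\rho'-|v(z,\theta)|)_+$ to the first coordinate. Then $\rho'\le|f(z)|\le F_z$. Put $P_0(z)=\rho-|f(z)|$, and $P_k(z)=f_k(z)$ for $k\ge1$.

Draw a common sequence of independent uniform pairs $(k,t)\in\{0,\dots,n\}\times[0,\rho]$. Vertex $z$ *accepts* a pair if $t<P_k(z)$, and it takes the color $k$ of the first pair it accepts. Given $\theta$, color $k$ has probability $P_k(z)/\rho$. So again $W_z=\mathbb E\,w_z(f(z))$.

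**The first estimate.** We claim that $w_z(f(z))\ge\rho/32$. If $\tau(z)\ne0$, this follows from $z\in Y(z,\theta)$. If $\tau(z)=0$, then by (5),
$$w_z(f(z))\ge\psi(z)+\rho'-\alpha(z)F_z\ge w_z(f^z)-\rho/8\ge\rho/32.$$
Hence $W_z\ge\rho/32$. Also $\psi(z)\le W_z+D\rho$, since $d_k\ge-D$. Therefore

$$
w_z(f^z)\le H\ell(z)\le W_z+3D\rho\le97DW_z.\tag{6}
$$

**The separator.** Call a neighbor $x\in V_\rho$ of $z$ *short* if $\ell(x)\le\ell(z)$. Let $Z_\rho$ consist of the vertices that have a short neighbor of another color. This is a separator. We show that
$$\rho\,\mathbb P(z\in Z_\rho)\le384\,\ell(z),$$
which with (6) completes the proof.

This is immediate if $\ell(z)>\rho/32$. Otherwise, every short neighbor $x$ satisfies
$$Y(z,\theta-\ell(z))\subseteq Y(x,\theta)\subseteq Y(z,\theta+\ell(z)).$$
So $v(x,\theta)$ and $v(z,\theta)$ both lie between the vectors $v^\pm=v(z,\theta\pm\ell(z))$. With $\beta=|v^+|-|v^-|$, it follows that
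$$\sum_{k=0}^n\ \max_{x\text{ short}}|P_k(x)-P_k(z)|\le3\beta .$$

Thus the pairs on whose acceptance $z$ and some short neighbor disagree have total length at most $6\beta$. The pairs that $z$ accepts have total length $\rho$. For $z$ to lie in $Z_\rho$, the first pair to fall in the union of these two sets must fall in the former. Given $\theta$, this has probability at most $6\beta/\rho$.

Finally, $|v(z,\cdot)|$ is nondecreasing with values in $[0,\rho]$. Hence
$$\mathbb E\beta\le\frac{32}\rho\cdot2\ell(z)\rho=64\,\ell(z),$$
which gives the claim. ∎

## B Proof of Results in Section 2

### B.1 Proof of Theorem 2.1

**Step 1: A linear inequality.** The triples $(\epsilon,L,R)$ of randomized classifiers form a convex set. The ground truth strictly satisfies both constraints in the definition of $\mathcal E(\mu)$. By Lagrange duality, there are $a,a'\ge0$ such that every $g$ satisfies

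$$
\epsilon(g)-a\,(L(g)-L^*-\mu)-a'(R(g)-\mu)\le\Lambda\mu .
$$

Taking $g=g^*$ and using $\mu_0\le\mu/2$ gives $a\le\Lambda$ and $a'\le2\Lambda$.

Let $\sigma=dS/dU\in[0,2]$ and $\tau=g_{tc}-g^*\in\mathbb Z_K$. Define $d_0=0$, and for $k\ne0$,
$$d_k=1+a\sigma\,(\mathbf 1[\tau=k]-\mathbf 1[\tau=0]).$$
Then $|d_k-d_l|\le3\Lambda$ for all $k,l$. Writing $d_\chi(x)=d_{\chi(x)}(x)$, we have

$$
\int d_{g-g^*}\,dU=\epsilon(g)-a(L(g)-L^*)\le2\Lambda R(g)+\Lambda\mu.\tag{7}
$$

**Step 2: Countably many cliques.** The relation $\sim$ is the union of the open squares $O_{x''}\times O_{x''}$, where $O_{x''}=\{x:x''\in\mathcal B(x)\}$. By Lindelöf's theorem, countably many of these squares suffice. Intersect the corresponding sets with the classes of $g^*$. This gives sets $Q_1,Q_2,\dots$ covering $\mathcal X$, such that $x$ and $x'$ share some $Q_j$ exactly when $x\sim x'$ and $g^*(x)=g^*(x')$.

For $s\in\mathbb Z_K^{\mathbb N}$, put $\chi_s(x)=s_j$, where $j$ is the first index with $x\in Q_j$. For $N\le\infty$, define

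$$
Z_N(s)=\bigcup_{i,j\le N,\ s_i\ne s_j}Q_i\cap Q_j,\qquad
J_N(s)=\int d_{\chi_s}\,dU-5\Lambda\,U(Z_N(s)).
$$

We claim that $J_\infty(s)\le\frac72\Lambda\mu$. Let $\mathcal X_0$ be the set of points outside $Z_\infty(s)$ at which $g^*$ is robust. For each $x\in\mathcal X_0$, set $g=g^*(x)+\chi_s(x)$ throughout $\mathcal B(x)$. Set $g=g^*$ elsewhere.

This is well defined. If $x\sim x'$ both lie in $\mathcal X_0$, they have the same true label, so they share some $Q_j$. Then $\chi_s(x)=s_j=\chi_s(x')$. The classifier $g$ is Borel because the sets $\mathcal B(x)$ are open.

On $\mathcal X_0$, the classifier $g$ is robust and $g-g^*=\chi_s$. So (7) gives

$$
\int d_{\chi_s}\,dU\le(2\Lambda+3\Lambda)\,U(\mathcal X\setminus\mathcal X_0)+\Lambda\mu
\le5\Lambda\big(U(Z_\infty(s))+\mu/2\big)+\Lambda\mu ,
$$

which proves the claim.

**Step 3: A finite graph.** For finite $N$, the functions $J_N$ are continuous on the compact space $\mathbb Z_K^{\mathbb N}$, and they decrease to $J_\infty$. The nested closed sets $\{J_N\ge\frac{15}4\Lambda\mu\}$ have empty intersection, so they are eventually empty. Fix such an $N$, large enough also that $Q_1,\dots,Q_N$ miss $U$-mass at most $\mu/12$.

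Partition $\bigcup_{j\le N}Q_j$ into *cells*, according to the value of $\tau$ and membership in $Q_1,\dots,Q_N$. Let $V$ be the set of cells of positive measure, weighted by $u=U$. Two cells are adjacent if they lie in a common $Q_j$ with $j\le N$. Averaging $d_k$ over each cell gives demands of the form (2), with $n=K-1$ and $D=2\Lambda$.

Let $\chi$ be a coloring of $V$ with separator $Z$. For $j\le N$, the cells of $Q_j$ outside $Z$ are pairwise adjacent, so they have a common color $s_j$. Choose all undetermined coordinates of $s$ arbitrarily.

Then $\chi_s=\chi$ on the cells outside $Z$. Up to a null set, $Z_N(s)$ is contained in the union of the cells of $Z$. Hence

$$
\sum_zu(z)d_{\chi(z)}(z)\le\int d_{\chi_s}\,dU+3\Lambda\big(u(Z)+\mu/12\big)\le8\Lambda\,u(Z)+4\Lambda\mu .
$$

Theorem 3.1 now gives balanced rooted measures $\pi_z$ of total mass at least $|u|-20\Lambda\mu$, with $H=O(\Lambda\min(K,\Lambda))$.

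To cover the mass outside the cells as well, note that any constant above $\frac72$ can replace $\frac{15}4$, and any positive number can replace $\mu/12$. Using $3.6$ and $\mu/30$ gives $\eta=3.7\Lambda\mu$. The uncovered mass is then at most $18.5\Lambda\mu+\mu/30\le20\Lambda\mu$. We fix $N$ for these values.

If the teacher is correct on the source, all $d_k$ with $k\ne0$ coincide. We may then take $n=1$ and $H=O(\Lambda)$.

**Step 4: Disjoint subpopulations.** Lyapunov's convexity theorem states that the range of a finite atomless $\mathbb R^2$-valued measure is convex. Apply it repeatedly to $(S,T)$. It cuts from each cell $x$ disjoint pieces, one for each $z$ with $\pi_z(x)>0$, that carry the fraction $\pi_z(x)/u(x)$ of both the source and the target mass of $x$.

For $\pi_z\ne0$, let $X_z$ be the union of the pieces assigned to $z$. These sets are disjoint and leave residue at most $20\Lambda\mu$. Moreover $U(X_z\cap x)=\pi_z(x)$ and $\int_{X_z}d_k\,dU=\pi_z(d_k)$. We check Definition 2.1.

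*Constant label.* The cells whose true label differs from that of $z$ form a set with empty boundary. By rootedness, $\pi_z$ gives them no mass.

*Margin and ratio.* For $k\ne0$, balance says that
$$a\big[S(X_z\cap\{\tau=0\})-S(X_z\cap\{\tau=k\})\big]\ge U(X_z)/2>0.$$
Since $a\le\Lambda$, the bracket is at least $(S(X_z)+T(X_z))/(4\Lambda)$. It is also at most $S(X_z)$. This gives (a) and (b) with $1/\gamma=r=4\Lambda$. For a correct teacher, (a) holds with $\gamma=1$.

*Expansion.* Write $\pi=\pi_z$. Let $A\subseteq X_z$ have $U(A)\le|\pi|/2$, and let $\bar A$ be the set of cells that it meets. Then
$$U(\mathcal N(A))\ge\pi(\bar A)+\pi(\partial\bar A).$$
If $z\notin\bar A$, this is at least $(1+1/H)U(A)$.

If $z\in\bar A$, apply rootedness to $V\setminus(\bar A\cup\partial\bar A)$, whose boundary lies in $\partial\bar A$. This gives $|\pi|-\pi(\bar A)\le(H+1)\pi(\partial\bar A)$. Since $\pi(\bar A)\ge U(A)$,

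$$
U(\mathcal N(A))-U(A)\ge\frac{|\pi|-U(A)}{H+1}\ge\frac{U(A)}{H+1}.
$$

So (c) holds with $h=1/(H+1)$. ∎

### B.2 Proof of Proposition 2.1

This is the argument of Cai et al., with the residue included. Fix a deterministic $g$. On each $X_i$, let $\bar g$ be the most frequent label of $g$ among its robust points, under $U$. Put $\bar g=g^*$ outside the subpopulations.

Within $X_i$, divide the robust points of the other labels into two groups, by adding each label in turn to the lighter group. Each group then has at most half the mass of $X_i$. Its new neighbors are all non-robust, so by (c) its mass is at most $1/h$ times the non-robust mass of $X_i$. Hence
$$\nu:=U(g\ne\bar g)\le3R(g)/h+\delta.$$

Conditions (a) and (b) give $\epsilon(\bar g)\le\frac r\gamma(L(\bar g)-L^*)$. Also $L(\bar g)\le L(g)+2\nu$ and $\epsilon(g)\le\epsilon(\bar g)+\nu$. Therefore

$$
\epsilon(g)\le\frac r\gamma\Big(L(g)-L^*+\frac{9R(g)}h+3\delta\Big).
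$$

Averaging extends this to randomized classifiers, and the proposition follows. ∎

### B.3 Proof of Theorem 2.2

Fix $g$, and let $\Delta=L(g)=S(g\ne g^*)$. If $\Delta>0$, take $N=\lfloor1/(2\Delta)\rfloor$. With probability at least $1/2$, the classifiers $g$ and $g^*$ label the sample identically. So the learner's two expected errors sum to at least $T(g\ne g^*)/2$. It follows that
$$T(g\ne g^*)\le4\Lambda(R(g)+2\Delta).$$
If $\Delta=0$, the same bound follows by letting $N\to\infty$.

Thus $\epsilon(g)\le2\Lambda R(g)+5\Lambda L(g)$. Averaging gives $\Lambda^*\le7\Lambda$. Now apply the last assertion of Theorem 2.1 and let $\mu\to0$. ∎

## C Proof of Theorem 4.1

A finite graph defines an instance as follows. Replace each vertex by a *cell*. In (a) and (b) a cell is an interval with uniform mass, and in (c) it is a point. Add an isolated point $e$ of mass zero for each edge, with $\mathcal B(e)=\{e\}$. For $x$ in a cell, let $\mathcal B(x)$ be that cell together with its incident edge points.

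Points of two cells are then neighbors exactly when the cells are equal or adjacent. We take $g^*\equiv0$. The teacher is correct unless stated otherwise.

We use one consequence of expansion. In a subpopulation, a set of conditional mass $p>0$ grows beyond one half within $\lceil\ln(1/p)/\ln(1+h)\rceil$ applications of $\mathcal N$. So two sets of conditional masses $p,p'>0$ are joined, inside the subpopulation, by a chain of at most

$$
2+\frac2h\ln\frac1{pp'}\tag{8}
$$

steps. In particular, up to a null set, each subpopulation lies in one connected component of the graph.

**Part (a).** The graph has three components. Unlisted masses are zero.

- **I.** Two adjacent cells with source masses $(1+1/t)/6$ and $(1-1/t)/6$. The teacher is wrong on the second.
- **II.** One cell with source mass $1/(3t)$ and target mass $1/2$.
- **III.** A path $v_0,\dots,v_t$. The cell $v_0$ holds the remaining source mass, and every other cell has target mass $1/(2t)$.

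We claim that the contribution of each component satisfies $\epsilon\le t(L-L^*)+4tR$. For the constant label $1$, the value of $\epsilon$ on the three components is at most $\frac16$, $\frac13$ and $1$. The value of $t(L-L^*)$ is at least $\frac13$, $\frac13$ and $1$. So constant labelings satisfy $\epsilon\le t(L-L^*)$.

If all robust points of a component share a label, then $g$ differs from a constant only at non-robust points. This changes $\epsilon-t(L-L^*)$ by at most $(1+2t)R$. The robust points always share a label in I and II. In III they do so unless some cell has no robust point. In that case $R\ge1/(4t)$ and $L\ge L^*$ on III, so the claim again holds. Hence $\Lambda^*\le5t$.

Now take an admissible triple. Sum the margin condition over I and the ratio condition over II, and let the residue tend to zero. This gives $\gamma\le1/t$ and $r\ge3t/2$.

In III, the cells $v_j$ with $j>t/2$ have $U$-mass at least $1/8$. For small residue, some subpopulation has at least a tenth of its mass there. By the ratio condition, it has conditional mass at least $1/(2r)$ in $v_0$. So (8) gives $t/2\le2+(2/h)\ln(20r)$, and thus $1/h\ge t/(8\ln(20r))$. Since $r/\ln(20r)$ is increasing for $r\ge1$, the bound on $r/(\gamma h)$ follows.

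**Part (b).** Take a path of three cells, with source masses $(\frac13,0,\frac23)$ and target masses $(0,\frac1t,1-\frac1t)$. The teacher is wrong on the first cell.

If the robust points share a label, then $\epsilon\le3(L-L^*)+7R$, as above. Otherwise some cell has no robust point, so $R\ge1/(2t)$ and $\epsilon-3(L-L^*)\le2\le4tR$. Hence $\Lambda^*\le4t+3\le5t$.

By the margin condition, each subpopulation has at most half its mass in the first cell. Expansion then forces it to have at least $h$ times that mass in the middle cell. Summing, and letting the residue tend to zero, gives $h/6\le1/(2t)$.

**Part (c).** Take the complete binary tree of depth $t$. Give a vertex at depth $j<t$ the weight $(3/4)^j$, and let $T$ be proportional to these weights. Let $S$ be uniform on the leaves. Then $U$ is proportional to the weights if each leaf is given weight
$$2\big((3/2)^t-1\big)/2^t\in\big[(3/4)^t,\,1\big].$$

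Given $g$, let $Y$ consist of the non-robust vertices and the misclassified leaves. A uniformly random descending path from a misclassified vertex must meet $Y$. The ancestor $i$ levels above $y\in Y$ has mass at most $(4/3)^iU(y)$, and its random path reaches $y$ with probability $2^{-i}$. Therefore
$$\epsilon(g)\le U(Y)\sum_{i\ge0}(2/3)^i\le3R(g)+\tfrac32L(g),$$
so $\Lambda^*\le5$.

For small residue, the root lies in some subpopulation. By (8), the vertices of this subpopulation form a subtree. Removing a weighted centroid of the subtree leaves at most three pieces, each with at most half its weight. The centroid weighs at most $1$, so by expansion each piece weighs at most $1/h$. The subtree therefore weighs at most $4/h$.

The root thus has conditional mass at least $h/4$. By the ratio condition, the leaves have conditional mass at least $1/(2r)$. Now (8) gives $t\le2+(2/h)\ln(8r/h)$, which implies $r+1/h=\Omega(t/\log t)$. ∎
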